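# Sharp Error Exponents for Local Approximation of Risk in Economic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the branching-process approximation of equilibrium risk in directed random networks with independent links and marks, monotone nonexpansive responses in $[0,1]$, and Lipschitz losses. Suppose the link probabilities satisfy $\sum_jp_{ij}^2\le c/i+K/n$. For the branching process built from these probabilities, the worst-case error in mean loss is $n^{-\theta(c)+o(1)}$. The exponent is given by a variational problem. It decreases from $1/2$ and vanishes at a constant $c_*\in(0.85,0.94)$. The upper bound also covers conditional value-at-risk and is $O(n^{-1/2})$ for bounded kernels. The lower bound holds against every deterministic prediction. It is attained by sparse, locally convergent networks with a unique equilibrium and highly unequal exposures, whose mean loss remains random when $c>c_*$. For responses in $[0,1]$, the constant $c_*$ is also the sharp weak-type threshold for extending the bounded-kernel coalescence theorem of Amini and Wu.

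## 1 Introduction

The outcome of a firm or bank depends on the outcomes of its counterparties. When counterparties are few and randomly assigned, the network around a typical node resembles a branching process. Amini and Wu (2026) show that equilibrium risk can be computed on that process whenever the lower and upper iterations coalesce at its root. They verify coalescence for directed inhomogeneous random graphs with a bounded kernel. Their limit theorems have no rate in the network size, and they propose finite-network estimates as an extension.

Both the rate and the kernel assumption concern the accumulation of influence. Without strict contraction, a shock can travel a long distance undamped. If dependency chains drift toward a small group of nodes, that group can move the whole economy while appearing in almost no local neighborhood.

This leads to our question: *how concentrated can link formation be before local approximation fails, and what accuracy is possible up to that point?*

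We measure concentration by the row sums of squared link probabilities. In terms of these, we determine the worst-case error exponent for mean loss and the point at which it vanishes.

### 1.1 Related Literature

The closest results are Corollary 5.6 and Theorem 5.8 of Amini and Wu (2026). The first gives coalescence for bounded kernels, and the second has an unquantified finite-network remainder. Fraiman et al. (2023) prove qualitative limits for Lipschitz recursions on directed random graphs, using the couplings of Olvera-Cravioto (2022). Like the intermediate tree of the latter paper, our branching process retains the empirical types.

Coupling entire neighborhoods gives weak rates here. At mean degree $\lambda>1$, an exploration remains a tree to depth about $\log n/(2\log\lambda)$. For $\lambda=8$, the truncation bound $(1-e^{-\lambda})^k$ at that depth decays more slowly than $n^{-0.0001}$.

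Acemoglu et al. (2012) relate aggregate volatility in linear production networks to the Euclidean norm of an influence vector. Our lower bounds use this principle. Our examples have link probabilities homogeneous of degree $-1$, a class whose connectivity was studied by Durrett and Kesten (1990).

The upper bounds combine the tree of self-avoiding paths (Godsil, 1981; Weitz, 2006), interpolation by partial resampling (Chatterjee, 2008), the inequality of Efron and Stein (1981), and a convexity argument in the style of Hjort and Pollard (1993).

### 1.2 Primary Contributions

Throughout, links and marks are independent, responses are monotone and nonexpansive with values in $[0,1]$, and losses are Lipschitz.

Our first contribution is a family of economies on which every deterministic prediction of mean loss converges slowly or not at all. They follow the random graph construction of Amini and Wu except that the kernel is unbounded. They have $O(n)$ expected links, all expected degrees are $O(\log n)$, and the equilibrium is unique.

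Second, we prove upper bounds with the same exponent, uniformly over exposures, shocks and equilibrium selections. For bounded kernels, they give the optimal rate $n^{-1/2}$ without strict contraction. For $p_{ij}=b/(i+j)$ with $b\le1$, the worst-case exponent for mean loss is $\min\{1/2,1-b\}$. For $b>1$, convergence can fail.

Finally, we give a sharp weak-type condition for root coalescence. It includes every square-integrable kernel, whereas membership in $L^p$ for all $p<2$ is insufficient.

Section 2 presents the model, and Section 3 states the results. Section 4 proves the lower bounds. Section 5 proves the upper bounds and the coalescence criterion, and Section 6 concludes. Appendix A treats the variational problem.

## 2 Model and Examples

Fix $(p_{ij})\in[0,1]^{n\times n}$. Let $A_{ij}$ be Bernoulli$(p_{ij})$ for $i\ne j$, and set $A_{ii}=0$. Exposures $C_{ij}>0$ and shocks $\epsilon_i\in\mathbb R$ have arbitrary laws, and all these variables are independent. Set
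$$W_{ij}=\frac{A_{ij}C_{ij}}{\sum_lA_{il}C_{il}},$$
with $W_{ij}=0$ when $i$ has no outgoing link. *Row $i$* means $\omega_i=(\epsilon_i,(A_{ij},C_{ij})_j)$.

The responses $f_i:\mathbb R\to[0,1]$ are deterministic, nondecreasing and $1$-Lipschitz. Let $x$ be any measurable selection of a solution of
$$x_i=f_i\Big(\sum_jW_{ij}x_j+\epsilon_i\Big),\qquad i\in[n].$$
For $1$-Lipschitz losses $\ell_i:[0,1]\to[0,1]$, put $\eta_n=n^{-1}\sum_i\delta_{\ell_i(x_i)}$. Risk is measured by conditional value-at-risk,
$$\varrho_\alpha(\eta)=\inf_z\Big\{z+\frac1{1-\alpha}\int(y-z)_+\,\eta(dy)\Big\},\qquad 0\le\alpha<1.$$
Thus $\varrho_0$ is mean loss, and $\varrho_\alpha$ is $(1-\alpha)^{-1}$-Lipschitz in the Wasserstein distance $\mathcal W_1$.

A kernel $\kappa\ge0$ on a Polish probability space $(\mathcal T,\mu)$ defines a branching process. The root type has law $\mu$, and the children of a type-$s$ vertex form a Poisson process of intensity $\kappa(s,t)\mu(dt)$. Responses are indexed by types, and the other marks are independent given the types. Write $T_Wg(s)$ for the expected weighted sum of $g$ over the children of a type-$s$ vertex. *Root coalescence* means that the lower and upper iterations have the same limit at the root almost surely.

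We use three results of Amini and Wu (2026).

- **(AW1)** Let deterministic types $\tau_i$ have empirical laws $\mu_n\Rightarrow\mu$, and let $p_{ij}=1\wedge\kappa(\tau_i,\tau_j)/n$. If $\kappa$ is bounded and continuous and the mark laws are weakly continuous in the types, the marked networks converge locally in probability to the branching process (their Theorem 5.5). Local convergence can be checked at each finite depth (their Corollary A.2).
- **(AW2)** Local convergence in probability and root coalescence imply that the empirical equilibrium law converges in probability to a deterministic law (their Theorem 4.2).
- **(AW3)** The expected root gap after $k$ iterations is at most $\int T_W^k\mathbf 1\,d\mu$ (their Lemma 5.1 and the branching property).

The *local approximation* of our finite model is the branching process with a uniform root type in $[n]$, in which type $i$ has Poisson$(p_{ij})$ children of type $j$. Its marks have the laws specified above. Every type has positive leaf probability, so (AW3) gives coalescence. Let $\bar\eta_n$ be the law of its root loss.

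Our assumption on link formation is that, after relabeling the vertices,
$$h_i:=\sum_jp_{ij}^2\le\frac ci+\frac Kn,\qquad i\in[n].\tag{1}$$

**Example 2.1 (Bounded kernels).** In (AW1), condition (1) holds with $c=0$ and $K=\|\kappa\|_\infty^2$. For $n\ge\|\kappa\|_\infty$, the local approximation is the kernel branching process with $\mu_n$ in place of $\mu$.

**Example 2.2 (Scale-invariant economies).** Call $\varphi:[0,\infty)\to(0,\infty)$ *regular* if it is continuous and nonincreasing and $(1+r)\varphi(r)$ lies between two positive constants. The *$\varphi$-economy* has types $\tau_i=i/n\in(0,1]$ and
$$\kappa(s,t)=\frac{\varphi(t/s)}s,\qquad C_{ij}=e^{1/\tau_j},\qquad f_s(z)=1\wedge\Big(1-\frac s2\Big)z_+,\qquad \epsilon_i=\frac{\tau_i\xi_i}{2-\tau_i}.$$
The $\xi_i$ are independent Bernoulli$(1/2)$ variables, and $\ell_i(x)=x$. With $p_{ij}=1\wedge\varphi(j/i)/i$, there are $b_1\in(0,1]$ and $b_2<\infty$ such that
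$$\frac{b_1}{i+j}\le p_{ij}\le\frac{b_2}{i+j},\qquad h_i\le\frac{\|\varphi\|_2^2}i.\tag{2}$$
On $[0,1]^n$, the equilibrium equations reduce to
$$x_i=(1-a_i)\sum_jW_{ij}x_j+a_i\xi_i,\qquad a_i=\frac i{2n},\tag{3}$$
so the equilibrium is unique.

## 3 Error Exponents and the Coalescence Threshold

For nonnegative $\varphi\in L^2(0,\infty)$, let $R_\varphi\in(0,\infty]$ be the first point of a Poisson process of intensity $\varphi$:
$$\mathbb P(R_\varphi>r)=e^{-\Phi(r)},\qquad\Phi(r)=\int_0^r\varphi.$$
It represents the smallest label among a node's counterparties, relative to the node's own label. For $0<\theta<1/2$, define $c_\theta$ by
$$c_\theta^{-\theta}=\sup_{\|\varphi\|_2\le1}\mathbb E R_\varphi^{-\theta}.$$
Replacing $\varphi(r)$ by $a\varphi(ar)$ divides $R_\varphi$ by $a$ and multiplies $\|\varphi\|_2^2$ by $a$. Hence
$$\mathbb E R_\varphi^{-\theta}\le\big(\|\varphi\|_2^2/c_\theta\big)^\theta.\tag{4}$$
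The following lemma is proved in Appendix A.

**Lemma 3.1 (Variational constants).** *The map $\theta\mapsto c_\theta$ is a continuous decreasing bijection from $(0,1/2)$ onto $(0,c_*)$, where*
$$c_*=\min_{\|\varphi\|_2\le1}\exp(\mathbb E\log R_\varphi)\in(0.85,\,0.94).$$
*If $c>c_\theta$, some regular $\varphi$ has $\|\varphi\|_2^2\le c$ and $\mathbb ER_\varphi^{-\theta}>1$. If $c>c_*$, some regular $\varphi$ has $\|\varphi\|_2^2\le c$ and $\mathbb E\log R_\varphi<0$.*

Let $\theta(c)$ be the inverse map, extended by $\theta(0)=1/2$ and by $\theta(c)=0$ for $c\ge c_*$. The error of the best deterministic prediction of mean loss is
$$\Delta_n=\inf_{t\in\mathbb R}\mathbb E|\varrho_0(\eta_n)-t|.$$

**Theorem 3.2 (Lower bounds).** *Every $\varphi$-economy converges locally in probability to its kernel branching process. Moreover:*

1. *For $c>0$ and $\theta>\theta(c)$, some $\varphi$-economy satisfies (1) with $K=0$ and has $\Delta_n\ge n^{-\theta}$ for all large $n$.*
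2. *For $c>c_*$, some $\varphi$-economy satisfies (1) with $K=0$ and has $\liminf_n\Delta_n>0$. Root coalescence fails on its local limit.*

The local approximation attains these exponents.

**Theorem 3.3 (Upper bounds).** *Let $0\le c<c_*$, $K\ge0$ and $0<\theta<\theta(c)$. There is $C=C(c,K,\theta)$ such that every model of Section 2 satisfying (1) obeys*
$$\mathbb E|\varrho_\alpha(\eta_n)-\varrho_\alpha(\bar\eta_n)|\le\frac{Cn^{-\theta}}{1-\alpha},\qquad0\le\alpha<1.$$
*If $c=0$, this also holds with $\theta=1/2$.*

An edgeless network with Bernoulli outcomes has $\Delta_n$ of order $n^{-1/2}$. Thus, for all $c,K\ge0$,
$$\sup_{\text{models satisfying (1)}}\mathbb E|\varrho_0(\eta_n)-\varrho_0(\bar\eta_n)|=n^{-\theta(c)+o(1)}.$$

For a measurable kernel, the analogue of $c$ is
$$\chi(\kappa)=\limsup_{y\to\infty}\,y\,\mu\{s:h(s)\ge y\},\qquad h(s)=\int\kappa(s,t)^2\mu(dt).$$

**Theorem 3.4 (Coalescence threshold).** *If $\chi(\kappa)<c_*$, root coalescence holds for all shock laws, exposure laws, and nondecreasing $1$-Lipschitz responses in $[0,1]$. For every $c>c_*$, it fails for some such marks and some continuous kernel that has $\chi(\kappa)\le c$ and belongs to $L^p(\mu\otimes\mu)$ for all $p<2$.*

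Every square-integrable kernel has $\chi(\kappa)=0$. Two special cases have explicit rates.

**Corollary 3.5 (Finite types).** *In Example 2.1, suppose $\mathcal T$ is finite and losses depend on vertices only through their types. If $\eta$ is the limiting loss law, then*
$$\mathbb E|\varrho_\alpha(\eta_n)-\varrho_\alpha(\eta)|\le\frac{C(\|\kappa\|_\infty)}{1-\alpha}\big(n^{-1/2}+\|\mu_n-\mu\|_1\big).$$

**Corollary 3.6 (The kernel $b/(s+t)$).** *Let $p_{ij}=1\wedge b/(i+j)$. The supremum of $\mathbb E|\varrho_0(\eta_n)-\varrho_0(\bar\eta_n)|$ over the marks and losses of Section 2 is $n^{-\min\{1/2,\,1-b\}+o(1)}$ for $0<b\le1$. For $b>1$, its lower limit is positive.*

**Remark 3.7 (Scope).** The lower bounds concern mean loss. Theorem 3.3 compares the network with the branching process on its own types. For a general type space, replacing $\mu_n$ by $\mu$ adds a separate deterministic error.

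## 4 Lower Bounds

Fix a $\varphi$-economy. In this section, the constants implicit in $\lesssim$ and $\gtrsim$ may depend on $\varphi$ and on fixed exponents, but not on $n$.

### 4.1 Local Convergence and Influence

**Lemma 4.1 (Local convergence).** *The $\varphi$-economy converges locally in probability to its kernel branching process, with $\mu$ the Lebesgue measure.*

*Proof.* The kernel $\kappa^\delta(s,t)=\kappa(s\vee\delta,t)$ and the marks satisfy (AW1). Couple the networks for $\kappa$ and $\kappa^\delta$ so that rows of type at least $\delta$ agree, and couple the two branching processes likewise. Depth-$k$ neighborhoods then agree unless the $\kappa^\delta$-neighborhood contains a type at most $\delta$.

This event is a continuity set, so its empirical frequency converges in probability to its branching-process probability. That probability tends to zero with $\delta$, because the first $k$ generations of the $\kappa$-process contain finitely many vertices, all of positive type. ∎

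Consider a walk that, at vertex $i$, is absorbed with probability $a_i$ and otherwise moves according to $W$. It dies if no move is available. Given the graph, let $\beta_v$ be its probability of absorption at $v$ from a uniform start. By (3), $\varrho_0(\eta_n)=\sum_v\beta_v\xi_v$.

Given the graph, this sum is symmetric about its mean. Khintchine's inequality and $\beta_v\ge a_v/n$ therefore give
$$\Delta_n\ge\mathbb E\Big|\sum_v\beta_v(\xi_v-\tfrac12)\Big|\gtrsim\mathbb E\|\beta\|_2\gtrsim\max\{n^{-1/2},\mathbb E\beta_1\}.\tag{5}$$

Let $q_m$ be the probability that the walk enters $[m]$, averaged over the graph and the uniform start.

**Lemma 4.2 (A two-node trap).** *For large $n$ and all $2\le m\le n$, we have $\mathbb E\beta_1\gtrsim q_m/m$.*

*Proof.* Until it enters $[m]$, the walk uses only rows outside $[m]$. Condition on entry at $u$. By (2), with probability $\gtrsim1/m$, the links $1\to2$, $2\to1$ and, if $u>2$, $u\to1$ are all present.

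Since $C_{ij}=e^{n/j}$, each of these links then has weight at least $1-ne^{-n/6}$. The walk reaches $1$ with probability at least $1/2-o(1)$. From there, it is eventually absorbed at $1$ with probability at least
$$\frac{a_1}{a_1+a_2+2ne^{-n/6}}\longrightarrow\frac13.\qquad∎$$

### 4.2 Drift Toward Small Labels

Let $J$ be the next position of the walk from $i$ when row $i$ is freshly sampled. Set $J=n+1$ on absorption or death.

**Lemma 4.3 (One-step law).** *As $i\to\infty$ and $i/n\to0$, we have $J/i\Rightarrow R_\varphi$. Moreover, $\mathbb P(J>ri)\lesssim r^{-b_1/2}$ uniformly in $r\ge1$ and $i\le n$.*

*Proof.* Let $J_0\le J$ be the smallest out-neighbor of $i$, or $n+1$ if there is none. For $m\le n$,
$$\mathbb P(J_0>m)=\prod_{j\le m,\ j\ne i}(1-p_{ij}).$$
A Riemann sum gives $J_0/i\Rightarrow R_\varphi$, and (2) gives $\mathbb P(J_0>ri)\lesssim r^{-b_1}$.

Fix $\nu>0$ and condition on $J_0=m\le n$. Each neighbor $j\ge(1+\nu)m$ has weight at most $\exp\{-\nu n/((1+\nu)m)\}$. The expected number of such neighbors is at most $b_2\log(n/m)$. Hence
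$$\mathbb P\big(J\ge(1+\nu)m\mid J_0=m\big)\le\frac i{2n}+C_\nu\frac mn.$$
It follows that $J/J_0\to1$ in probability, which proves the first claim.

For the tail bound, we may assume $r\ge4$ and $ri<n+1$. Taking $\nu=1$ gives
$$\mathbb P(J>ri)\lesssim\mathbb P(J_0>\sqrt r\,i)+\sqrt r\,i/n\lesssim r^{-b_1/2}.\qquad∎$$

The walk sees a fresh row only on its first visit to a vertex, so repeated visits must be controlled.

**Proposition 4.4 (Influence of vertex 1).**

1. *If $0<\theta<1$ and $\mathbb ER_\varphi^{-\theta}>1$, then $\Delta_n\gtrsim n^{-\theta}/\log^3n$ for large $n$.*
2. *If $\mathbb E\log R_\varphi<0$, then $\liminf_n\Delta_n>0$.*

*Proof.* (1) By Lemma 4.3 and Fatou's lemma, there are $\nu,\delta\in(0,1)$ and $i_0$ such that
$$\mathbb EJ^{-\theta}\ge(1+2\nu)i^{-\theta}\qquad\text{for }i_0\le i\le\delta n.$$
Put $m=\lceil\log^3n\rceil$ and $N=\lceil\log^2n\rceil$. Let $X_k$ be the walk, sent to $\infty$ when it repeats a vertex. Stop it on leaving $(m,\delta n]$ or at time $N$, whichever comes first.

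Before stopping, the current row is independent of the trajectory. If the current vertex is $i$ and the earlier vertices form $S$, forbidding repetitions reduces $\mathbb EJ^{-\theta}$ by at most
$$\sum_{j\in S}\frac{b_2j^{-\theta}}{i+j}\le b_2i^{-\theta}\sum_{j\in S}\frac1j\le\frac{b_2N}m\,i^{-\theta}\le\nu i^{-\theta}$$
for large $n$. Here we used $i+j\ge i^\theta j^{1-\theta}$. The stopped process $(1+\nu)^{-k}X_k^{-\theta}$ is therefore a submartingale. For a start $i\in(m,\delta n/2]$,
$$i^{-\theta}\le\mathbb P_i(\text{enter }[m])+(\delta n)^{-\theta}+(1+\nu)^{-N}.$$
Thus $q_m\gtrsim n^{-\theta}$, and Lemma 4.2 and (5) give the claim.

(2) Choose $\gamma\in(0,b_1/2)$ with $\mathbb ER_\varphi^\gamma<1$. By Lemma 4.3, the variables $(J/i)^\gamma$ are uniformly integrable. Hence there are $\rho,\delta\in(0,1)$ and $i_0\ge2$ such that $\mathbb EJ^\gamma\le\rho i^\gamma$ for $i_0\le i\le\delta n$.

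Now let $X$ be the Markov chain that samples a fresh row at every step. It can be coupled to agree with the walk until the first repetition. For $m\ge i_0$, let $T$ be its exit time from $(m,\delta n]$. For a start $i$ in this interval, the drift inequality gives
$$\mathbb P_i(T>k)\le\rho^ki^\gamma,\qquad\mathbb E_iT\lesssim\log i,\qquad\mathbb P_i(X_T>\delta n)\le\Big(\frac i{\delta n}\Big)^\gamma,$$
uniformly in $m$.

Each transition into $j$ has probability at most $b_2/j$. Starting from $j$, the chain therefore returns to $j$ before exit with probability $\lesssim(\log j)/j$. By the strong Markov property, the expected time spent in $[2^l]$ before $T$ is $\lesssim l$. Summing over dyadic blocks,
$$\mathbb P_i(\text{repetition before exit})\lesssim\sum_{l:\,2^l>m}l^22^{-l}.$$
Fix $m$, independently of $n$, so that this probability is at most $1/4$. From every $i\le4^{-1/\gamma}\delta n$, the walk then enters $[m]$ with probability at least $1/2$. Thus $q_m\gtrsim1$, and Lemma 4.2 and (5) apply. ∎

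*Proof of Theorem 3.2.* Local convergence is Lemma 4.1. For part 1, choose $\theta(c)<\theta'<\min\{\theta,1/2\}$, so that $c>c_{\theta'}$. Apply Lemma 3.1, (2) and Proposition 4.4(1) at $\theta'$.

For part 2, use Lemma 3.1 and Proposition 4.4(2). If root coalescence held, (AW2) and bounded convergence would give $\Delta_n\to0$. ∎

## 5 Approximation Bounds and Coalescence

Return to the general model. Put $Q(i,j)=\mathbb EW_{ij}$, and let $\bar Q$ be the matrix of $T_W$ for the local approximation. We reduce the upper bounds to a drift inequality.

**Proposition 5.1 (From drift to risk).** *Suppose $V:[n]\to(0,\infty)$ and $\rho\in(0,1)$ satisfy*
$$\sqrt{h_i}\le V(i),\qquad QV\le\rho V,\qquad\bar QV\le\rho V.\tag{6}$$
*With $\Lambda=1+\log(\max V/\min V)$,*
$$\mathbb E|\varrho_\alpha(\eta_n)-\varrho_\alpha(\bar\eta_n)|\le\frac{C_\rho\,\sigma}{1-\alpha},\qquad\sigma:=\sqrt\Lambda\Big(n^{-1/2}+\frac1n\sum_iV(i)\Big).$$

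In Sections 5.1 and 5.2, we assume (6), and implicit constants depend only on $\rho$.

### 5.1 Self-Avoiding Recursions and Overlap

Since $\|Q(j,\cdot)\|_2\le\sqrt{h_j}\le V(j)$, we have $\|Q^k(i,\cdot)\|_2\le\rho^{k-1}V(i)$ for $k\ge1$. Also $Q^k\mathbf 1\le1\wedge\rho^k\max V/\min V$. Define
$$M=\sum_{k\ge0}(k+1)Q^k,\qquad M^+=M-I,$$
with rows $M_i$ and $M_i^+$. Then
$$\|M_i^+\|_2\lesssim V(i),\qquad\sum_{k\ge0}Q^k\mathbf 1\lesssim\Lambda.\tag{7}$$

In this section, the walk moves according to $W$ and dies at vertices without outgoing links. Let $\Pi_i$ list the distinct vertices it visits from $i$ until it dies or first repeats a vertex. Given the network, let $\pi_i(v)$ be the probability that $v\in\Pi_i$, and let $\zeta_i$ be the probability of a repetition. Note that $\pi_i(v)$ does not depend on row $v$.

The *path tree* of $i$ consists of the sequences $(v_0,\dots,v_k)$ with $v_0=i$ and $v_0,\dots,v_{k-1}$ distinct. Such a node has weight $\prod_lW_{v_lv_{l+1}}$, whose expectation is $\prod_lQ(v_l,v_{l+1})$. Nodes ending in a repetition are leaves and receive the value zero. At any other node ending in $v$, apply the update of vertex $v$ to the values of its children. Let $y_i$ be the root value.

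**Lemma 5.2 (Path-tree approximation).** *Every equilibrium satisfies $|x_i-y_i|\le\zeta_i$, and $\mathbb E\zeta_i\lesssim V(i)$. Changing row $v$, or imposing the value zero at all nodes ending in $v$, changes $y_i$ by at most $\pi_i(v)$.*

*Proof.* Take a set of nodes, none an ancestor of another, and alter their values within $[0,1]$. By nonexpansiveness, the root changes by at most their total weight.

Assigning $x_v$ to each leaf ending in $v$ produces the root value $x_i$, and the leaves have total weight $\zeta_i$. The nodes ending in a first occurrence of $v$ have total weight $\pi_i(v)$. This proves the deterministic claims.

A first repetition at step $k$ has at most $k$ possible targets. Thus
$$\mathbb E\zeta_i\le\sum_{k\ge1}k\sum_jQ^{k-1}(i,j)\max_vQ(j,v)\le\sum_{k\ge1}k\rho^{k-1}V(i).\qquad∎$$

**Lemma 5.3 (Overlap).** *Let $\omega$ and $\hat\omega$ each have the law of the network, with the pairs $(\omega_v,\hat\omega_v)$ independent over $v$. For all $j,l$,*
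$$\mathbb E\sum_v\pi_j(v;\omega)\pi_l(v;\hat\omega)\lesssim\Lambda\langle M_j,M_l\rangle.$$

*Proof.* The left side is $\mathbb E|\Pi_j\cap\hat\Pi_l|$ for conditionally independent walks in the two networks. For a fixed list $S$, the conditional probability that $\Pi_j=S$ depends only on rows in $S$. Before first meeting $S$, the second walk uses distinct rows outside $S$. By independence,
$$\mathbb P(\hat\Pi_l\text{ meets }S\mid\Pi_j=S)\le\sum_{v\in S}M(l,v).$$
Bounding the size of a nonempty intersection by $|\Pi_j|$ gives
$$\mathbb E|\Pi_j\cap\hat\Pi_l|\le\sum_vM(l,v)\,\mathbb E\big[|\Pi_j|;\,v\in\Pi_j\big].$$
Decomposing according to the position $k$ of $v$, and using (7),
$$\mathbb E\big[|\Pi_j|;\,v\in\Pi_j\big]\le\sum_kQ^k(j,v)\Big(k+\sum_{m\ge0}Q^m\mathbf 1(v)\Big)\lesssim\Lambda M(j,v).\qquad∎$$

### 5.2 Decoupling and Risk Functionals

Small overlap makes the inputs of a vertex nearly independent, even when the forward components of its neighbors largely coincide.

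**Lemma 5.4 (Decoupling).** *Let $w_j\ge0$ be deterministic, and let $Y_1,\dots,Y_n$ be independent with $Y_j\overset d=y_j$. Then*
$$\mathcal W_1\Big(\sum_jw_jy_j,\ \sum_jw_jY_j\Big)\lesssim\sqrt{\Lambda S(w)},\qquad S(w)=\sum_{j\ne l}w_jw_l\langle M_j,M_l\rangle.$$

*Proof.* Take independent networks $\omega^0,\dots,\omega^n$ and independent Bernoulli$(t)$ variables $B_{jv}$. Let row $v$ of $\omega^{j,t}$ be $\omega^j_v$ if $B_{jv}=1$ and $\omega^0_v$ otherwise. Then $Z_t=\sum_jw_jy_j(\omega^{j,t})$ has the two laws in question at $t=0$ and $t=1$.

Suppose $g'$ is $\lambda^{-1}$-Lipschitz. The derivative of $\mathbb Eg(Z_t)$ is the sum over $(j,v)$ of the expected change caused by switching $B_{jv}$ from $0$ to $1$.

Fix $(j,v)$ and condition on everything except $B_{jv}$, $u=\omega_v^0$ and $u'=\omega_v^j$. The switch changes the $j$th summand from $F(u)$ to $F(u')$, for some function $F$. The remaining summands form a function $G(u)$. Since $u$ and $u'$ are exchangeable, the expected change is
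$$\tfrac12\mathbb E\big[g(F(u')+G(u))-g(F(u)+G(u))+g(F(u)+G(u'))-g(F(u')+G(u'))\big].$$
Its absolute value is at most $(2\lambda)^{-1}\mathbb E\,|F(u)-F(u')|\,|G(u)-G(u')|$. Lemmas 5.2 and 5.3 now give
$$\Big|\frac d{dt}\mathbb Eg(Z_t)\Big|\le\frac1{2\lambda}\sum_{j\ne l}w_jw_l\,\mathbb E\sum_v\pi_j(v;\omega^{j,t})\pi_l(v;\omega^{l,t})\lesssim\frac{\Lambda S(w)}\lambda.$$

Averaging a $1$-Lipschitz function over shifts in $[-\lambda,\lambda]$ changes it by at most $\lambda/2$ and makes its derivative $\lambda^{-1}$-Lipschitz. Hence $\mathcal W_1(Z_0,Z_1)\lesssim\lambda+\Lambda S(w)/\lambda$. Optimizing over $\lambda$ proves the lemma. ∎

**Lemma 5.5 (Marginal error).** *Let $d(i)$ be the $\mathcal W_1$ distance between the law of $y_i$ and the law of the branching-process root value given type $i$. Then $d(i)\lesssim\sqrt\Lambda\,V(i)$.*

*Proof.* We have $y_i=f_i(\epsilon_i+\sum_jW_{ij}y_j^{(i)})$, where $y_j^{(i)}$ is computed with zero imposed at nodes ending in $i$. The vector $(y_j^{(i)})_j$ does not involve row $i$, so we may evaluate it in an independent network. We make three replacements and bound the $\mathcal W_1$ cost of each.

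First, replace $y_j^{(i)}$ by $y_j$ in that independent network. By Lemma 5.2, the cost is at most
$$\sum_jQ(i,j)\,\mathbb E\pi_j(i)\le M^+(i,i)\lesssim V(i).$$

Second, condition on row $i$ and apply Lemma 5.4 with $w_j=W_{ij}$. Expanding $M=I+M^+$ gives
$$\sqrt{S(w)}\le\Big(2\sum_{j\ne l}W_{ij}W_{il}M^+(j,l)\Big)^{1/2}+\sum_jW_{ij}\|M_j^+\|_2.$$
The last sum has expectation $\lesssim QV(i)\le V(i)$. For $j\ne l$, the weight $W_{ij}$ is nonincreasing in $A_{il}$, so
$$\mathbb E[W_{ij}W_{il}]\le\mathbb E[W_{ij}A_{il}]\le Q(i,j)p_{il}.$$
By Cauchy–Schwarz, the sum under the square root has expectation at most $\sqrt{h_i}\sum_jQ(i,j)\|M_j^+\|_2\lesssim V(i)^2$. Making the inputs independent therefore costs $\lesssim\sqrt\Lambda\,V(i)$.

Third, replace the link indicators of row $i$ by Poisson counts, giving each child its own exposure and independent input. The standard Bernoulli–Poisson coupling fails with probability at most $1\wedge(h_i+p_{ii})\le2V(i)$.

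The result is one branching-process update in which each type-$j$ child has the law of $y_j$. Coupling each child optimally to its branching-process value yields
$$d\le C_\rho\sqrt\Lambda\,V+\bar Qd.$$
Divide by $V$, take the maximum, and use $\bar QV\le\rho V$. ∎

*Proof of Proposition 5.1.* Put $\tilde\eta_n=n^{-1}\sum_i\delta_{\ell_i(y_i)}$. Lemma 5.2 gives $\mathbb E\mathcal W_1(\eta_n,\tilde\eta_n)\lesssim\sigma$, so it suffices to treat $\tilde\eta_n$.

For $1$-Lipschitz $g$, the Efron–Stein inequality over the rows, Lemma 5.3 and (7) give
$$\operatorname{Var}\int g\,d\tilde\eta_n\le\frac12\sum_v\mathbb E\Big(\frac1n\sum_i\pi_i(v)\Big)^2\lesssim\Lambda\Big\|\frac1n\sum_iM_i\Big\|_2^2\lesssim\sigma^2.$$
Together with Lemma 5.5, this shows that
$$\mathbb E\Big(\int g\,d\tilde\eta_n-\int g\,d\bar\eta_n\Big)^2\lesssim\sigma^2.\tag{8}$$
The case $\alpha=0$ follows.

For $\alpha>0$, let $\tilde F$ and $F$ be the convex functions of $z$ minimized in $\varrho_\alpha(\tilde\eta_n)$ and $\varrho_\alpha(\bar\eta_n)$. Both tend to infinity as $|z|\to\infty$. Let $z_0$ minimize $F$. Given $t>0$, choose $z_-<z_0<z_+$ with $F(z_\pm)=F(z_0)+2t$, and let $z_1=(z_-+z_+)/2$.

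Suppose $|\tilde F-F|\le t$ at these four points. Then $\tilde F(z_\pm)\ge\tilde F(z_0)$, so $\tilde F$ has a minimizer in $[z_-,z_+]$. On that interval, convexity gives
$$\tilde F(z)\ge2\tilde F(z_1)-\tilde F(2z_1-z)\ge2\big(F(z_0)-t\big)-\big(F(z_0)+3t\big).$$
Also $\min\tilde F\le F(z_0)+t$, so $|\min\tilde F-\min F|\le5t$. By (8), the supposition fails with probability $\lesssim\sigma^2/((1-\alpha)t)^2$. Integrating this tail bound completes the proof. ∎

### 5.3 Drift Functions

Assume $\max_jp_{ij}<1$, and define
$$u_i=\frac1{1-\max_jp_{ij}},\qquad\varphi_i(r)=u_i\,p_{i\lceil r\rceil}\mathbf 1_{\{r\le n\}}.$$
Then $\|\varphi_i\|_2^2=u_i^2h_i$. Since $1-p\ge e^{-p/(1-p)}$, the smallest out-neighbor of $i$ (infinite if there is none) stochastically dominates $R_{\varphi_i}$. The same holds for the smallest child type in the local approximation. Consequently, for nonincreasing $U\ge0$ on $(0,\infty]$ with $U(\infty)=0$,
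$$PU(i)\le\mathbb EU(R_{\varphi_i}),\qquad P\in\{Q,\bar Q\}.\tag{9}$$
This bound holds for all exposure laws.

**Lemma 5.6 (Construction of $V$).** *Fix $\theta\in(0,1/2)$, constants $\bar p,\rho_0,\delta\in(0,1)$, and $K_1,i_0\ge1$. Suppose $p_{ij}\le\bar p$ and $h_i\le K_1/i$ for all $i,j$, and*
$$\mathbb ER_{\varphi_i}^{-\theta}\le\rho_0i^{-\theta}\qquad\text{for }i_0<i\le\delta n.\tag{10}$$
*For large $n$, condition (6) holds with $\sigma\lesssim n^{-\theta}\sqrt{\log n}$. The constants, including $\rho$, depend only on the fixed parameters.*

*Proof.* Put $U(r)=(r\vee i_0)^{-\theta}$, and let $P\in\{Q,\bar Q\}$. For $i\le i_0$, we have $\mathbb P(R_{\varphi_i}>2i_0)\ge e^{-2i_0\bar p/(1-\bar p)}$. Together with (9) and (10), this gives $\rho_1<1$ such that $PU(i)\le\rho_1U(i)$ for all $i\le\delta n$.

For $i>\delta n$, we have $\|\varphi_i\|_2^2\lesssim1/n$ and hence $\int\varphi_i\lesssim1$. By (4) and (9), there are $C_1,q>0$ such that
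$$PU(i)\le C_1n^{-\theta},\qquad P\mathbf 1(i)\le1-q.$$

Set $D=2C_1/q$ and $V_0=U+Dn^{-\theta}$. Since $U\ge n^{-\theta}$ on $[n]$,
$$PV_0\le\max\Big\{\frac{\rho_1+D}{1+D},\ 1-\frac q2\Big\}V_0.\tag{11}$$
Thus $V=\sqrt{K_1}\,i_0^\theta V_0$ satisfies (6). Its average is $\lesssim n^{-\theta}$, and $\Lambda\lesssim\log n$. ∎

*Proof of Theorem 3.3.* The error is at most one, so we may assume that $n$ is large. Then $p_{ij}^2\le c+K/n\le0.95$, and $h_i\le(c+K)/i$.

Choose $\theta<\theta'<\theta(c)$, so that $c<c_{\theta'}$. For $i\le\delta n$, (4) gives
$$\mathbb ER_{\varphi_i}^{-\theta'}\le\Big(\frac{u_i^2(c+K\delta)}{c_{\theta'}}\Big)^{\theta'}i^{-\theta'}.$$
Since $u_i\to1$ uniformly as $i\to\infty$, condition (10) holds for small $\delta$ and large $i_0$. Lemma 5.6 and Proposition 5.1 give the bound.

If $c=0$, we may assume $K>0$ and $n\ge4K$. Then $p_{ij}\le1/2$ and $\sum_jp_{ij}\le\sqrt K$. Condition (6) holds with $V\equiv\sqrt{K/n}$ and $\rho=1-e^{-2\sqrt K}$. Here $\Lambda=1$, which gives the rate $n^{-1/2}$. ∎

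*Proof of Corollary 3.5.* Put $\bar\kappa=\|\kappa\|_\infty$. The offspring under $\mu_n$ and $\mu$ can be coupled with failure probability at most $\bar\kappa\|\mu_n-\mu\|_1$. The largest $\mathcal W_1$ distance $d$ between the type-conditioned root laws therefore satisfies
$$d\le\bar\kappa\|\mu_n-\mu\|_1+(1-e^{-\bar\kappa})d.$$
For $n\ge\bar\kappa$, this gives $\mathcal W_1(\bar\eta_n,\eta)\le(1+\bar\kappa e^{\bar\kappa})\|\mu_n-\mu\|_1$. Now apply Theorem 3.3. ∎

*Proof of Corollary 3.6.* For $\varphi(r)=b/(1+r)$, a beta integral gives
$$m_b(\theta):=\mathbb ER_\varphi^{-\theta}=\frac{\Gamma(1-\theta)\Gamma(b+\theta)}{\Gamma(b)},\qquad-b<\theta<1.\tag{12}$$
This strictly convex function equals one at $0$ and at $1-b$. For $b=1$, it is even. Thus $m_b>1$ on $(1-b,1)$ when $b\le1$, and $\mathbb E\log R_\varphi=-m_b'(0)<0$ when $b>1$. The lower bounds follow from (5) and Proposition 4.4.

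For $b<1$ and $0<\theta<\min\{1/2,1-b\}$, we have $m_b(\theta)<1$. Since $\varphi_i(r)\le u_ib/(i+r)$,
$$\mathbb ER_{\varphi_i}^{-\theta}\le m_{u_ib}(\theta)\,i^{-\theta}.$$
As $u_i\to1$, condition (10) holds, and Lemma 5.6 and Proposition 5.1 give the upper bound. For $b=1$, the trivial bound of one suffices. ∎

*Proof of Theorem 3.4.* Choose $c'$ and $\theta$ with $\chi(\kappa)<c'<c_\theta$. Define the rank of a type by $r(s)=\mu\{t:h(t)\ge h(s)\}$. Then $\mu\{r\le z\}\le z$, so $U=r^{-\theta}\ge1$ is integrable.

Let $\kappa_s^*$ be the decreasing rearrangement of $\kappa(s,\cdot)$. A type-$s$ vertex has on average at most $\int_0^z\kappa_s^*$ children of rank at most $z$. Its smallest child rank therefore stochastically dominates $R_{\kappa_s^*}$, and (4) gives
$$T_WU(s)\le\big(h(s)/c_\theta\big)^\theta.$$

For some $y_0$, we have $h(s)r(s)\le c'$ almost everywhere on $\{h\ge y_0\}$. On this set, $T_WU\le(c'/c_\theta)^\theta U$. Elsewhere, $T_WU$ is bounded and $T_W\mathbf 1\le1-e^{-\sqrt{y_0}}$.

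As in (11), $V=U+D$ satisfies $T_WV\le\rho V$ for a large $D$ and some $\rho<1$. Hence
$$\int T_W^k\mathbf 1\,d\mu\le\rho^k\int V\,d\mu\longrightarrow0.$$
The root gap is nonincreasing, so (AW3) proves coalescence.

For the converse, use Theorem 3.2(2). Its kernel has $h(s)\le\|\varphi\|_2^2/s\le c/s$, so $\chi(\kappa)\le c$. It is bounded by $b_2/(s+t)$, which belongs to $L^p((0,1]^2)$ for all $p<2$. ∎

## 6 Conclusion

For independent links and marks and monotone nonexpansive responses in $[0,1]$, condition (1) determines the worst-case exponent of the local approximation to mean loss. Bounded kernels give the rate $n^{-1/2}$. As $c$ grows, dependency chains can drift more strongly toward a few nodes, and the exponent falls continuously to zero. Beyond $c_*$, the shock of one node can have a nonvanishing effect on mean loss, despite local convergence, uniqueness of equilibrium, and logarithmic expected degrees.

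Two questions remain open. Our extremal economies concentrate exposure on counterparties with small labels, so the exponent may be larger when exposures are required to be comparable. It is also natural to ask whether the upper bound holds with the same exponent for the Wasserstein distance between the loss laws.

## Appendix A. Technical Details for the Variational Problem

*Proof of Lemma 3.1.* We use the bound $\Phi(r)\le\|\varphi\|_2\sqrt r$ and the identities
$$\mathbb ER_\varphi^{-\theta}=\theta\int_0^\infty\frac{1-e^{-\Phi(r)}}{r^{1+\theta}}\,dr,\qquad\mathbb E\log R_\varphi=\int_0^\infty\big(e^{-\Phi(r)}-\mathbf 1_{\{r<1\}}\big)\frac{dr}r.\tag{13}$$

**Step 1: Monotonicity and continuity.** Weak convergence in $L^2$ gives pointwise convergence of $\Phi$. By dominated convergence, the first functional in (13) is weakly continuous on the nonnegative part of the unit ball for $0<\theta<1/2$. Its supremum is therefore finite and attained.

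For a maximizer, $R_\varphi$ is not constant. The strict form of Lyapunov's moment inequality shows that $c_\theta$ is strictly decreasing. It is continuous because $c_\theta^{-\theta}$ is a finite supremum of convex functions of $\theta$.

The profile $\sqrt{1-2\theta}\,r^{-\theta}\mathbf 1_{\{r<1\}}$ has norm one and $\Phi\le1$. It gives $c_\theta^{-\theta}\ge e^{-1}(1-2\theta)^{-1/2}$, so $c_\theta\to0$ as $\theta\uparrow1/2$.

**Step 2: The limit at zero.** Put $c_*=\lim_{\theta\downarrow0}c_\theta$. Jensen's inequality gives $c_*\le\exp(\mathbb E\log R_\varphi)$ whenever $\|\varphi\|_2\le1$.

Let $\varphi$ be a weak limit of maximizers along a sequence $\theta_k\downarrow0$. Monotonicity of moments and weak continuity give $(\mathbb ER_\varphi^{-\theta})^{1/\theta}\ge1/c_*$ for every $\theta\in(0,1/2)$. Letting $\theta\downarrow0$ yields $\exp(\mathbb E\log R_\varphi)\le c_*$. This proves the formula for $c_*$.

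**Step 3: Numerical bounds.** By scaling, $c_*=\min_{\varphi\ne0}\|\varphi\|_2^2\exp(\mathbb E\log R_\varphi)$. Take $b=2/3$ in (12) and differentiate at zero. With $\psi=\Gamma'/\Gamma$,
$$c_*\le\tfrac49e^{\psi(1)-\psi(2/3)}=\tfrac4{\sqrt3}\,e^{-\pi/(2\sqrt3)}<0.94.$$

For the lower bound, convexity gives $e^{-\Phi}\ge(1+\log(1+r)-\Phi)/(1+r)$. Insert this in (13) and use
$$\int_0^\infty\Big(\frac1{1+r}-\mathbf 1_{\{r<1\}}\Big)\frac{dr}r=0,\qquad\int_0^\infty\frac{\log(1+r)}{r(1+r)}\,dr=\frac{\pi^2}6,\qquad\int_0^\infty\log^2\Big(1+\frac1r\Big)dr=\frac{\pi^2}3.$$
Fubini's theorem and Cauchy–Schwarz give
$$\mathbb E\log R_\varphi\ge\frac{\pi^2}6-\int_0^\infty\varphi(r)\log\Big(1+\frac1r\Big)dr\ge\frac{\pi^2}6-\frac\pi{\sqrt3}\|\varphi\|_2.$$
Scaling to $\|\varphi\|_2^2=12/\pi^2$ yields $c_*\ge12\pi^{-2}e^{\pi^2/6-2}>0.85$.

**Step 4: Regular profiles.** Rescale the relevant optimizer so that its squared norm lies strictly between $c_\theta$ and $c$, or between $c_*$ and $c$. The required strict inequality for $R_\varphi$ then holds.

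Take the decreasing rearrangement and add $\nu/(1+r)$ for a small $\nu>0$. Neither operation decreases $\Phi$, and the squared norm stays below $c$. Finally, approximate the rearranged summand in $L^2$ by continuous, nonincreasing, compactly supported functions. The resulting profiles are regular. Since they satisfy $e^{-\Phi(r)}\le(1+r)^{-\nu}$, both integrals in (13) converge by dominated convergence. A sufficiently close approximation preserves the strict inequalities. ∎
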